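# One Intervention Halves Every Markov Equivalence Class: Guarantees and Limits of Greedy Experiment Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three classical strategies for the active learning of causal DAGs choose each intervention greedily, using the sizes of the resulting Markov equivalence classes or their numbers of undirected edges. We ask how far from optimal they can be. We prove that every class with at least two DAGs has a vertex at which an intervention removes at least half of them, whatever its result. It follows that the minimax-size strategy needs only $O(\log n)$ times the interventions required to verify the true DAG, and we obtain the same guarantee for the edge-based strategy. Both bounds are tight, even on average against the best adaptive strategy. The maximum-entropy strategy is slightly better on average, with ratio $\Theta(\log N/\log^* N)$ on classes of at most $N$ DAGs, but it loses a factor $\Omega(n^{1/3})$ on individual DAGs.

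## 1 Introduction

Directed acyclic graphs (DAGs) are the standard language for causal relations among random variables. Observational data determine such a graph only up to its Markov equivalence class (MEC), and the remaining ambiguity has to be removed by experiments. As experiments are expensive, one wants to choose them adaptively and use as few as possible.

The size of the class is a natural guide for this choice. He and Geng (2008) proposed to intervene on the vertex that minimizes the size of the largest class that may remain (MinMaxMEC), or that maximizes the entropy of the result (MaxEntropy). Hauser and Bühlmann (2014) instead minimize the largest number of undirected edges that may remain (OptSingle). The first two strategies became practical through the Clique-Picking algorithm of Wienöbst, Bannach and Liśkiewicz (2023). In their experiments on sparse graphs, the three rules needed fewer interventions than the competing methods. They describe the rules as effective heuristics that are not optimal, which leads to our question: *how far can a single intervention always shrink a class, and how much do the greedy rules lose?*

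Earlier guarantees concern other strategies or special graphs. The usual benchmark is the *verification number* $\nu(D)$, the least number of interventions whose results single out the true DAG $D$ (Squires et al., 2020). Porwal et al. (2022) determined it within a factor of two from the number of maximal cliques. Choo et al. (2022) characterized it exactly and gave a separator-based strategy with $O(\nu(D)\log n)$ interventions on $n$ vertices. Paths show that no deterministic strategy has a better order.

A second benchmark is $\mathrm{OPT}$, the least expected number of interventions of any adaptive strategy when $D$ is uniform in its class. General analyses of greedy decision trees give ratios of order $\log N$ for $N$ hypotheses (Kosaraju et al., 1999; Dasgupta, 2004). Here $N$ can be $n!$, so such bounds can exceed the trivial ratio $n$. On trees, MinMaxMEC picks a centroid, and Greenewald et al. (2019) proved that this is a 2-approximation. They also showed that maximizing entropy can take exponentially more interventions than an optimal strategy. We are not aware of a nontrivial guarantee for any of the three rules on general MECs.

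**Table 1.** The largest possible ratios of the greedy strategies, as established in this work. Here $n$ bounds the number of vertices and $N$ the size of the class.

| Strategy | Cost on $D$, divided by $\nu(D)$ | Expected cost, divided by $\mathrm{OPT}$ |
|---|---|---|
| MinMaxMEC | $\Theta(\log n)$ | $\Theta(\log n)$ |
| OptSingle | $\Theta(\log n)$ | $\Theta(\log n)$ |
| MaxEntropy | $\Omega(n^{1/3})$ | $\Theta(\log N/\log^* N)$, and $O(\log n)$ |

### Our Contributions

Our starting point is a structural property of Markov equivalence.

**Theorem 1 (Main).** *Every MEC or interventional MEC with at least two DAGs has a vertex at which each result of an intervention leaves at most half of the DAGs. The same holds if the class is further restricted by prescribing the directions of arbitrary edges.*

A single edge shows that one half is best possible. The theorem plays the role that the balanced pairs of Kahn and Saks (1984) play in sorting. We combine it with a bound on the size of a class in terms of the verification number of any one of its members. Throughout, $\log$ has base two and $\log^*$ is the iterated logarithm.

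**Theorem 2.** *Let $D$ belong to a class of $N\ge 2$ DAGs on $n$ vertices. Then $\log N\le 2\nu(D)\log n$, and the following hold.*

1. *MinMaxMEC identifies $D$ with at most $\log N$ interventions.*
2. *OptSingle identifies $D$ with at most $8\nu(D)\ln n$ interventions.*
3. *MaxEntropy uses at most $\log N$ interventions on average over the class.*

Since $\mathrm{OPT}$ is at least the average of $\nu(D)$, all three rules are $O(\log n)$-approximations. The constant ratio known for trees is already lost at treewidth three.

**Theorem 3.** *There are MECs on $n$ vertices with a chordal skeleton of treewidth three and $\mathrm{OPT}\le 5$ on which MinMaxMEC and OptSingle use $\Omega(\log n)$ interventions on average.*

MaxEntropy differs from the other two rules in both measures.

**Theorem 4.**

1. *On classes of at most $N$ DAGs, the largest ratio between the expected cost of MaxEntropy and $\mathrm{OPT}$ is $\Theta(\log N/\log^*N)$. The lower bound holds on trees, where $N=n$.*
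2. *There are DAGs $D$ on $n$ vertices with $\nu(D)=O(n^{1/3})$ on which MaxEntropy uses $\Omega(n^{2/3})$ interventions.*

All statements hold for every way of breaking ties.

Section 2 fixes the model. Section 3 proves Theorems 1 and 2, and Section 4 proves Theorems 3 and 4. We conclude in Section 5 and collect the proofs of four auxiliary lemmas in Section 6.

## 2 Preliminaries

We write $\mathrm{Pa}(v)$ for the parents of $v$ and call $\mathrm{Pa}(v)\cup\{v\}$ its *family*. Every vertex counts as its own descendant. An *acyclic moral orientation* (AMO) of an undirected graph is an acyclic orientation in which every parent set is a clique. A *UCCG* is an undirected connected chordal graph, and $\Pi(G)$ is the set of maximal cliques of $G$.

Interventions are noiseless and have a single target. An intervention on $v$ reveals the parent set of $v$ in the true DAG, which we call its *result*. For a class $\mathcal C$, let $\mathcal C(v,P)$ be the set of members with $\mathrm{Pa}(v)=P$. The result $P$ is *possible* if this set is nonempty, and it *orients* the edges whose direction is constant on this set.

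We use the standard description of MECs and interventional MECs (Andersson et al., 1997; Hauser and Bühlmann, 2012). The edges whose direction varies over the class form a chordal graph $G$, the components of $G$ are induced subgraphs of the skeleton, and the members of the class correspond to the AMOs of $G$. Conversely, the AMOs of any chordal graph form an MEC. We therefore identify a class with the set of AMOs of a chordal graph $G$. An intervention replaces $G$ by the graph $G'$ of edges that remain undirected, whose components are induced subgraphs of $G$.

As long as $|\mathcal C|>1$, the strategies choose a target $v$ as follows.

- **MinMaxMEC** minimizes $\max_P|\mathcal C(v,P)|$.
- **OptSingle** minimizes the maximum, over possible results, of the number of edges of $G'$.
- **MaxEntropy** maximizes the entropy $h_v$ of the result for a uniformly random member of $\mathcal C$.

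An edge $u\to v$ is *covered* if $\mathrm{Pa}(v)=\mathrm{Pa}(u)\cup\{u\}$. An AMO *starts with* a clique $K$ if one of its topological orderings has $K$ as a prefix. We need two known facts.

**Proposition 5.**

1. *(Chickering, 1995.) Reversing an edge of a DAG gives a Markov equivalent DAG if, and only if, the edge is covered. If $D\ne D'$ are Markov equivalent, then some covered edge of $D$ is reversed in $D'$.*
2. *(Wienöbst et al., 2023, Section 4.2.) Every AMO of a UCCG starts with a maximal clique. Every permutation of every clique is a prefix of a topological ordering of some AMO.*

By the first item, $\nu(D)$ is the size of a smallest vertex cover of the covered edges of $D$ (Choo et al., 2022). The next lemma describes what an intervention leaves undecided above its target.

**Lemma 6.** *Let $H$ be a UCCG and $v$ a vertex.*

1. *In an AMO of $H$, a connected vertex set that contains $v$ but no parent of $v$ consists of descendants of $v$.*
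2. *Let $P\neq\emptyset$ be a possible result at $v$, and let $C$ be the component of $H-P$ containing $v$. This result directs all edges between $P$ and $C$ into $C$, and it leaves $H-C$ as an undirected component.*

## 3 Guarantees for the Greedy Strategies

### 3.1 Halving a Class

If no vertex halved the class, each vertex would have a parent set supported by a strict majority. We show that these parent sets would fit together to a member of the class, and that a covered edge of this member gives a contradiction.

**Proof (of Theorem 1).** Let $\mathcal C$ consist of the AMOs of a chordal graph $G$ that contain some prescribed directed edges, possibly none, and let $|\mathcal C|\ge2$. Suppose that every vertex $v$ has a result $P_v$ for which $A_v=\mathcal C(v,P_v)$ contains more than half of $\mathcal C$. Then any two of the sets $A_v$ intersect.

Let $D^*$ be the directed graph with parent sets $P_v$. For any $u$ and $v$, it agrees with a member of $A_u\cap A_v$ on all edges at $u$ or $v$. Hence $D^*$ gives each edge of $G$ exactly one direction, contains the prescribed edges, and has cliques as parent sets. It has no directed triangle, because two vertices of a triangle meet all three of its edges. In an orientation of a chordal graph, a shortest directed cycle is a triangle. So $D^*$ is acyclic and belongs to $\mathcal C$.

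Take another member $D'\in\mathcal C$. By Proposition 5, some covered edge $u\to v$ of $D^*$ is reversed in $D'$, so its direction is not prescribed. This edge is covered in every member of $A_u\cap A_v$. Reversing it changes the parent sets of both $u$ and $v$, and thus maps $A_u\cap A_v$ injectively into $\mathcal C\setminus(A_u\cup A_v)$. Therefore
$$|A_u|+|A_v|=|A_u\cup A_v|+|A_u\cap A_v|\le|\mathcal C|,$$
a contradiction. ∎

### 3.2 The Size of a Class and the Verification Number

**Definition 7.** The *excess* of a chordal graph $G=(V,E)$ is $q(G)=|V|-|\Pi(G)|$. A vertex is *open* in an AMO if its family is not a maximal clique.

A source in a component with at least two vertices is always open. The second item of the next lemma is due to Porwal et al. (2022).

**Lemma 8.** *Let $D$ be an AMO of $G$.*

1. *$D$ has exactly $q(G)$ open vertices, and they are the tails of its covered edges.*
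2. *$q(G)/2\le\nu(D)\le q(G)$.*
3. *Let $G'$ be the graph left by an intervention on $v$ when $D$ is the true DAG. Every vertex that is open in the restriction of $D$ to $G'$ is open in $D$ and differs from $v$. In particular, $q(G')\le q(G)$, with strict inequality if $v$ is open in $D$.*

The excess also limits the depth of the root-picking recursion of He et al. (2015). This bounds the size of the class.

**Proposition 9.** *A chordal graph with $n$ vertices and excess $q$ has at most $n(n-1)\cdots(n-q+1)=n!/|\Pi(G)|!$ AMOs.*

**Proof.** We use induction on $q$. If the graph has no edge, then $q=0$ and there is one AMO. Otherwise fix a component with an edge. Every AMO has a source $s$ in this component, and $s$ is open. By Lemma 8, the AMOs with source $s$ correspond to the AMOs of a chordal graph on the other $n-1$ vertices with excess at most $q-1$. Summing over the at most $n$ choices of $s$ gives the bound. ∎

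**Example 10.** A tree with $n\geq 2$ vertices has excess $1$ and $n$ AMOs. A complete graph has excess $n-1$ and $n!$ AMOs. Proposition 9 is exact in both cases. ⋄

### 3.3 Orienting Many Edges at Once

For OptSingle we need a vertex that orients many edges even under its worst result. The difficulty is that the worst results at different vertices need not come from the same DAG. The following lemma allows such inconsistent answers, in the spirit of the extended teaching dimension of Hegedűs (1995).

**Lemma 11.** *Let $G$ be chordal. For every vertex $v$, fix any possible result $P_v$, and let $R_v$ be the set of edges it orients. Then at most $2q(G)$ of the sets $R_v$ suffice to cover all edges of $G$.*

**Proof.** Suppose that the components of $G'$ are induced subgraphs of $G$. Every AMO of $G$ restricts to an AMO of $G'$. Hence the restriction of $P_v$ to the component of $v$ is a possible result in $G'$, and the edges it orients there belong to $R_v$. By induction on the excess, it suffices to show the following: if $G$ has an edge, then at most two interventions with these results, restricted as necessary, lower the excess.

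Let $H$ be a component with an edge. For $v$ in $H$, let $C_v$ be the component of $H-P_v$ containing $v$. Choose $v$ with $|C_v|$ largest, and let $G'$ be the graph left by the result $P_v$. If $q(G')<q(G)$, we are done.

Otherwise, fix an AMO with $\mathrm{Pa}(v)=P_v$. By Lemma 8, all its open vertices stay open in $G'$. So $v$ is not open, $P_v\ne\emptyset$, and $H'=H-C_v$ is a component of $G'$ by Lemma 6. Moreover, $P_v$ is not a maximal clique of $H'$. If it were, its last vertex would have family $P_v$, and would be open in $G$ but not in $G'$.

Take any $u\in P_v$. The set $P_u$ meets $C_v$, since otherwise $C_u\supseteq C_v\cup\{u\}$. As $P_u$ is a clique and all outside neighbors of $C_v$ lie in $P_v$, we get $P_u\setminus C_v\subseteq P_v$. Under its restricted result, the family of $u$ in $H'$ is therefore a subset of $P_v$. Hence $u$ is open, and the intervention on $u$ lowers the excess. ∎

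**Proof (of Theorem 2).** Let $q$ be the initial excess. Proposition 9 and Lemma 8 give $\log N\le q\log n\le2\nu(D)\log n$.

By Theorem 1, every step of MinMaxMEC at least halves the class. This proves item 1.

For item 2, let the current graph have $m$ edges, and apply Lemma 11 with a worst result at every vertex. The excess never increases, so some vertex orients at least $m/(2q)$ edges under every result. After $t$ steps of OptSingle, at most $\frac{n^2}{2}e^{-t/(2q)}$ undirected edges remain. The number of steps is thus at most $2q\ln(n^2/2)+1\le 8\nu(D)\ln n$.

For item 3, note that $h_v$ is the expected decrease of $\log|\mathcal C|$ under an intervention on $v$. For every strategy, with targets $v_1,v_2,\dots$ and each entropy taken in the current class,
$$\mathbb E\Big[\sum_t h_{v_t}\Big]=\log N.\tag{1}$$
The vertex from Theorem 1 has entropy at least $1$. Hence so does every target of MaxEntropy. ∎

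## 4 Limits of the Greedy Strategies

### 4.1 MinMaxMEC and OptSingle on Average

Both rules judge a vertex only by its worst result. We construct graphs with two vertices that each have a bad result, although the pair almost always locates the beginning of the DAG.

A *3-tree* is built from a triangle by repeatedly attaching a new vertex to all three vertices of an existing triangle. On $n$ vertices it has $3n-6$ edges and $3n-8$ triangles. Its AMOs have a simple description. See Engel and Schmid (2026) for the count on general $k$-trees.

**Lemma 12.** *Let $G$ be a 3-tree with at least four vertices.*

1. *In every topological ordering of an AMO, the first four vertices form a clique, and every vertex after the third has three parents.*
2. *The first three vertices, in order, are determined by the AMO. We call them its* root. *Taking the root is a bijection between AMOs and ordered triangles.*
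3. *Suppose $G$ is built from a smaller 3-tree $G'$ and the root lies in $G'$. Then the parents of each added vertex are the triangle to which it was attached.*

**Proof (of Theorem 3).** Fix $M\ge1$. Let $T_d$ be the complete 16-ary tree of depth $d$, with top vertex $\rho$ and $m_d$ edges. Obtain $G_d$ from $T_d$ in two steps:

- Add adjacent vertices $u_1,u_2$ and join both to all of $T_d$.
- For every edge $xy$ of $T_d$ and each $i\in\{1,2\}$, attach $M$ *pendant* vertices to the triangle $\{x,y,u_i\}$.

The graph $G_d$ is a 3-tree with $t_d=(6M+3)m_d+1$ triangles and $t_d+2$ edges. We show that both rules choose $\rho$ when $d\ge2$.

*The vertex $\rho$.* Each child $c$ of $\rho$ in $T_d$ is the top of a copy of $G_{d-1}$, and the 16 copies share only $u_1$ and $u_2$. If the root lies in the copy at $c$, then $\mathrm{Pa}(\rho)=\{c,u_1,u_2\}$ by Lemma 12. Conversely, under this result all vertices outside the copy are descendants of $\rho$ by Lemma 6, so the root lies in the copy. This result thus has probability $t_{d-1}/t_d\le1/16$, and it leaves exactly $G_{d-1}$, apart from isolated vertices.

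All other results together have probability
$$\frac{t_d-16t_{d-1}}{t_d}\le\frac{16}{m_d}\le16^{1-d}.\tag{2}$$
Their roots lie in the closed neighborhood of $\rho$, which induces $G_1$, so they orient all edges outside this subgraph. Every result at $\rho$ therefore leaves at most a $1/16$ fraction of the AMOs and at most $t_{d-1}+2<t_d/5$ undirected edges.

*The vertices $u_i$.* At least $2Mm_d\ge t_d/5$ triangles contain $u_i$. So $u_i$ is the source with probability at least $1/15$. This result leaves the edge opposite $u_i$ undirected in each of these triangles.

*All other vertices.* Such a vertex lies in one of the 16 isomorphic components of $G_d-\{\rho,u_1,u_2\}$. By Lemma 12, all roots that avoid this component give it the same parents. This result leaves at least $15/16$ of the AMOs. It also leaves undirected every edge that avoids the component, which is at least $15/16$ of the edges.

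Hence $\rho$ is the unique choice of both rules. By (2), they pass through $G_d,G_{d-1},\dots,G_1$ with probability at least $1-\sum_{j\ge1}16^{-j}=14/15$. Their expected cost is at least $\frac{14}{15}(d-1)$. We set $M=m_d+1$ for the initial depth $d$, so that $n=O(16^{2d})$ and the cost is $\Omega(\log n)$.

It remains to give a better strategy. Intervene on $u_1$ and $u_2$. If one of them has two parents in $T_d$, intervene on one such pair of parents. If the DAG is still not identified, intervene on the rest of $T_d$, which orients every edge.

Suppose the root contains a pendant vertex $z$ attached to $\{x,y,u_i\}$. Then these four vertices come first, and $u_{3-i}$ has parents $\{x,y,u_i\}$. So the strategy intervenes on $x$ and $y$. It then knows the in-degrees of $x,y,u_i$ and $z$, hence the root, after four interventions. The root contains no pendant vertex with probability $(3m_d+1)/t_d\le1/M$. Therefore $\mathrm{OPT}\le4+(m_d+1)/M=5$. ∎

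### 4.2 MaxEntropy on Average

By (1), MaxEntropy can use nearly $\log N$ steps only if it meets classes in which all vertices have small entropy. Large classes of this kind are somewhat costly for every strategy.

**Lemma 13.** *Let $k\geq1$ be an integer, $M_0=1$ and $M_{t+1}=M_t\,2^{2k^2M_t}$. If $|\mathcal C|\ge4M_k$ and $h_v\le k$ for all $v$, then $\mathrm{OPT}(\mathcal C)\ge k/4$.*

**Proof.** Consider the decision tree of any strategy, and call its initial node *typical*. A child of a typical node of depth $t$ is typical if the result leading to it has probability at least $2^{-2k^2M_t}$ in the whole class $\mathcal C$. There are at most $M_t$ typical nodes of depth $t$.

Fix a vertex. The logarithm of the inverse probability of its result has mean at most $k$. By Markov's inequality, its results below the threshold have total probability at most $1/(2kM_t)$. A union bound over nodes and depths shows that the strategy leaves the typical nodes during its first $k$ steps with probability at most $1/2$.

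There are at most $M_0+\dots+M_{k-1}\le M_k$ typical leaves of depth less than $k$, and each accounts for one DAG. Together they have probability at most $1/4$. So with probability at least $1/4$, the strategy uses at least $k$ interventions. ∎

For the lower bound we use the idea of Greenewald et al. (2019) that vertices with very many leaves attract an entropy-maximizing rule. We place these vertices below a tree whose degrees grow like a tower. This makes the optimal search very short while keeping its entropies bounded.

**Proof (of Theorem 4, item 1).** *Upper bound.* For large $N$, let $k$ be the largest integer for which the sequence of Lemma 13 satisfies $4M_k\le\log N$. The numbers $z_t=6k^2M_t$ satisfy $z_{t+1}\le2^{z_t}$. Hence $\log^*M_k=O(k)$, and $k=\Omega(\log^*N)$.

Run MaxEntropy until it first reaches a class $\mathcal C'$ in which all entropies are at most $k$. By (1), this takes at most $(\log N)/k$ steps in expectation. By Theorem 2, the expected remaining cost is at most $\log|\mathcal C'|$. If $|\mathcal C'|<4M_k$, this is at most $\log\log N$. Otherwise, Lemma 13 bounds it by $4\,\mathrm{OPT}(\mathcal C')(\log N)/k$.

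The possible classes $\mathcal C'$ partition the initial class. Running its optimal strategy on each part shows that $\mathbb E[\mathrm{OPT}(\mathcal C')]\le\mathrm{OPT}$. The total expected cost is therefore at most
$$(1+4\,\mathrm{OPT})\frac{\log N}{k}+\log\log N=O\Big(\frac{\log N}{\log^*N}\Big)\cdot\mathrm{OPT}.$$

*Lower bound.* An AMO of a tree is determined by its source. An intervention on $v$ tells whether $v$ is the source and, if not, which component of the tree minus $v$ contains it.

Let $K\ge2$ be a power of two. Put $K_0=1$ and $K_{i+1}=\min(K,K_i2^{K_i})$, and let $c\le\log^*K$ be the first index with $K_c=K$. Take a rooted tree in which each vertex of depth $i<c$ has $K_{i+1}/K_i$ children. Call the $K$ vertices of depth $c$ *hubs*, and attach $M=2^{10K}$ leaves to each. Then $n\le K(M+2)$. Descending from the top shows that $\mathrm{OPT}\le c+1$.

Suppose that MaxEntropy has so far intervened only on hubs, on fewer than $K/2$ of them, and that each result pointed upwards. The remaining tree has $n'\ge KM/2\ge n/3$ vertices. A leaf has entropy at most $1$. For a vertex of depth $i<c$, the source lies in its subtree with probability at most $3/K_i$, so its entropy is at most
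$$1+\frac3{K_i}\log(2^{K_i}+1)\le7.$$
A remaining hub has $M$ results of probability $1/n'$ each. Its entropy is at least $(M/n)\log M\ge10M/(M+2)>7$. So the next target is again a hub.

With probability at least $1/2$, the source is neither among the $K/2$ hubs chosen along this sequence nor among their leaves. The expected cost is thus at least $K/4=\Omega(\log n)$. Finally, $\log n=\Theta(K)$, so for every large $N$ some choice of $K$ gives $n\le N$ and $\log n=\Omega(\log N)$. ∎

### 4.3 MaxEntropy on Individual DAGs

A vertex in a uniformly ordered clique of size $k$ has entropy $\Omega(k)$. Such a vertex is therefore attractive even if the DAG starts with its clique with probability only of order $1/k$. We arrange $\Omega(k^2)$ such cliques in a graph of excess $O(k)$, with weights that make MaxEntropy visit all of them.

We use the standard fact that the minimal separators of a UCCG are the intersections of adjacent cliques in any clique tree (Blair and Peyton, 1993). The next lemma evaluates the counts behind Clique-Picking when no separators are nested. Squires et al. (2020) use a similar incomparability condition.

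**Lemma 14.** *Let $H$ be a UCCG in which no minimal separator properly contains another, and root a clique tree at $K$. For every other maximal clique $K'$, let $S(K')$ be its intersection with its parent and let $R(K')=K'\setminus S(K')$. The AMOs starting with $K$ are exactly those obtained by ordering $K$ and each $R(K')$ arbitrarily and directing all edges from $S(K')$ to $R(K')$.*

**Proof (of Theorem 4, item 2).** Let $c\ge10$ be an integer constant, to be fixed at the end. Let $k$ be a multiple of $c$ and put $L=k/c$.

*The graph.* The *backbone* is a sequence $x_1,x_2,\dots$ divided into $k$ sections of $4k(L+1)$ vertices each. The sections have *widths* $k,k+1,\dots,2k-1$, in this order. A vertex in a section of width $w$ is joined to the $w$ vertices preceding it, as far as they exist.

Each section carries $L$ *decoys*. In a section of width $w$, the $i$-th decoy is built as follows.

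- Its *base* consists of the $w$ consecutive backbone vertices ending at position $4ki$ of the section.
- Continue the base by new vertices $y_1,\dots,y_w$, each joined to the $w$ vertices preceding it in this sequence. They form a clique $Y$.
- Add $ck$ *pages*, each joined to exactly the vertices of $Y$.

The decoy consists of $Y$ and the pages. A section with its decoys has at most $10kL+k^2\le2k^2$ vertices, so $n\le2k^3$.

Let $D$ direct every edge towards the vertex added later. Parent sets are cliques, so the graph is chordal and $D$ is an AMO. Its open vertices are $x_1,\dots,x_k$ and the last vertex of every section but the final one. Hence $\nu(D)\le2k-1$ by Lemma 8. We show that MaxEntropy intervenes in each of the $k^2/c$ decoys.

*A critical step.* Fix a section, of width $w$. Consider the first time that MaxEntropy chooses a backbone vertex $v$ at or before the end of the last base of this section. This happens at some point, because $x_1\to x_2$ is covered. Let $H$ be the undirected component of $x_1$ just before this step.

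By Lemma 6, each earlier intervention removed only descendants of its target from this component, and $H$ is closed under taking parents in $D$. So $H$ contains the backbone up to that base, as well as every decoy of the section that has contained no target. Suppose for a contradiction that there is such a decoy.

*Counting the AMOs of $H$.* The graph $H$ has a clique tree consisting of a path of backbone cliques, with one pendant path for what remains of each decoy. The minimal separators are parent sets in $D$, and the parent set of the first vertex of a section is not among them. The earliest vertex of a separator thus lies in no larger separator, and Lemma 14 applies.

For any root, $|R(K')|=2$ if $K'$ is larger than its parent, and $|R(K')|=1$ otherwise. Let $\omega$ be the largest clique size in $H$. Then exactly $s!\,2^{\omega-s}$ AMOs start with a given maximal clique of size $s$. Let $W$ be this number for $s=w+1$, and put
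$$\mu=\frac{k^2W}{\#\mathrm{AMO}(H)}.$$
There are at most $2k^2$ maximal cliques of each size, and lowering $s$ by one at least halves $s!\,2^{\omega-s}$. So a uniform AMO of $H$ starts with some maximal clique of size at most $w+1$ with probability at most $4\mu$.

*The entropy of $v$.* The vertex $v$ has at most $6k$ neighbors. It lies in at most $4k$ maximal cliques, all of size at most $w+1$. Let $Z$ be a special symbol if the random AMO starts with one of these cliques, and let $Z=\mathrm{Pa}(v)$ otherwise. The special symbol has probability at most $4\mu/k$, so
$$h_v\le \operatorname{entropy}(Z)+24\mu.\tag{3}$$

Every AMO starts with some maximal clique. Deleting the cliques that contain $v$ splits the clique tree into at most three parts. By Lemma 14, starting in a given part allows at most two values of $\mathrm{Pa}(v)$. So $Z$ takes at most seven values. All cliques larger than $w+1$ lie in one part. Seen from that part, $v$ forms a set $R(K')$ on its own, so $\mathrm{Pa}(v)$ is determined. Hence some value of $Z$ has probability at least $1-4\mu$.

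The right-hand side of (3) therefore tends to zero with $\mu$, uniformly in $k$ and $c$. But $h_v\ge1$ by Theorem 1, since $v$ was chosen. It follows that $\mu\ge\mu_0$ for an absolute constant $\mu_0>0$, and
$$h_v\le3+24\mu\le(24+3/\mu_0)\,\mu.\tag{4}$$

*The entropy in the decoy.* Let $Y$ be the clique of the untouched decoy and let $y\in Y$. Let $E$ be the event that, for some page $z$, the AMO starts with $Y\cup\{z\}$ and $z$ is not last in this clique. Each page contributes $Ww/(w+1)\ge W/2$ AMOs. These contributions are disjoint, since the last vertex of $Y$ cannot have two nonadjacent parents. Thus $\Pr[E]\ge c\mu/(2k)$.

Given $E$, the order of $Y$ is uniform. So $\mathrm{Pa}(y)\cap Y$ has conditional entropy at least
$$\frac1w\sum_{i=0}^{w-1}\log\binom{w-1}{i}\ \ge\ \frac1w\sum_{i=0}^{w-1}\min(i,w-1-i)\ \ge\ \frac{w-2}{4}\ \ge\ \frac k5 .$$
Hence $h_y\ge\Pr[E]\cdot k/5\ge c\mu/10$. For $c>10(24+3/\mu_0)$ this exceeds (4), contradicting the choice of $v$.

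MaxEntropy therefore uses at least $k^2/c$ interventions. Adding isolated vertices gives the statement for every large $n$. ∎

By Theorem 2, MinMaxMEC identifies every DAG of the same class with $O(n^{1/3}\log n)$ interventions.

## 5 Conclusion

We showed that every nontrivial Markov equivalence class can be halved by one intervention, and that its size is at most $n^{2\nu(D)}$ for each member $D$. The counting-based rule MinMaxMEC thus has the same optimal order of guarantee as the separator strategy of Choo et al. (2022). A separate covering argument gives this for OptSingle as well. None of the three rules is a constant-factor approximation on average. MinMaxMEC and MaxEntropy perform almost identically in the experiments of Wienöbst et al. (2023), yet their worst cases differ by a polynomial factor.

Two quantities for MaxEntropy remain undetermined. Its average-case ratio is settled in terms of $N$, but in terms of $n$ our bounds are $\Omega(\log n/\log^*n)$ and $O(\log n)$. We also do not know whether the exponent $1/3$ in its worst-case ratio is the right one.

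## 6 Missing Proofs

### 6.1 Proof of Lemma 6

For item 1, take a shortest path from $v$ to another vertex within the given set. It is an induced path whose first edge points away from $v$. No vertex has two nonadjacent parents, so all its edges point away from $v$.

For item 2, consider an AMO with $\mathrm{Pa}(v)=P$. By item 1, $C$ consists of descendants of $v$, so acyclicity directs all edges between $P$ and $C$ into $C$. Replacing the orientation of $H-C$ by any other AMO of $H-C$ changes no parent set in $C$ and creates no cycle. By Proposition 5, every edge of $H-C$ takes both directions in this way. Finally, $H-C$ is connected, because a path through $C$ can be shortened through the clique $P$. ∎

### 6.2 Proof of Lemma 8

Every maximal clique is the family of its last vertex, and distinct vertices have distinct families. So exactly $q(G)$ vertices are open.

The tail of a covered edge is open. Conversely, let $u$ be open with family $F$, and let $v$ be the earliest vertex outside $F$ that is adjacent to all of $F$. Then $u\to v$, and $F\subseteq\mathrm{Pa}(v)$ by acyclicity. A further parent of $v$ would be adjacent to all of $F$ and earlier than $v$. Hence $\mathrm{Pa}(v)=F$, which proves item 1.

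The open vertices meet all covered edges, so $\nu(D)\le q(G)$. Now choose one covered edge leaving each open vertex. The tail of a covered edge is the last parent of its head, so every vertex meets at most two chosen edges. This gives $\nu(D)\ge q(G)/2$.

For item 3, let $u$ be open in the restriction of $D$ to $G'$. Reversing a covered edge with tail $u$ gives another member of the smaller class, and hence another AMO of $G$. By Proposition 5, this edge is covered in $D$, so $u$ is open in $D$. The target $v$ is isolated in $G'$ and is not open there. ∎

### 6.3 Proof of Lemma 12

In a topological ordering of an AMO, the $i$-th vertex has at most $\min(i-1,3)$ parents, since cliques have at most four vertices. These bounds sum to $3n-6$, the number of edges, so all of them are attained. This proves item 1 and shows that the root consists of the vertices of in-degree $0$, $1$ and $2$.

The root determines all in-degrees. These determine an acyclic orientation, as one sees by repeatedly removing a source. Every ordered triangle occurs as a root by Proposition 5, which proves item 2.

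For item 3, take the AMO of $G'$ with the given root and direct each further edge towards the vertex added later. This is an AMO of $G$ with the same root, and by item 2 it is the only one. ∎

### 6.4 Proof of Lemma 14

The orientations described are acyclic, start with $K$, and have cliques as parent sets. For the converse we use induction on the number of maximal cliques. Let $K'\ne K$ be a leaf of the clique tree, and write $S=S(K')$ and $R=R(K')$. The vertices of $R$ lie in no other maximal clique.

Suppose that, in an AMO starting with $K$, some $z\in R$ has a child in $S$. Then the last vertex $s$ of $S$ is a child of $z$, so all parents of $s$ lie in $K'$. Let $C$ be the component of $H-S$ containing $K\setminus S$. It is disjoint from $K'$.

The neighborhood of $C$ is a subset of $S$, and it is a minimal separator between $C$ and $z$. By assumption it equals $S$. So $s$ has a neighbor but no parent in $C$. By Lemma 6, the vertices of $K\setminus S$ are descendants of $s$, and hence of $z\notin K$. This contradicts the assumption that the AMO starts with $K$.

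All edges between $S$ and $R$ therefore point into $R$. The minimal separators of $H-R$ are among those of $H$, so the induction hypothesis applies to $H-R$ and completes the proof. ∎

## References

S. A. Andersson, D. Madigan, and M. D. Perlman. A characterization of Markov equivalence classes for acyclic digraphs. *The Annals of Statistics*, 25(2):505–541, 1997.

J. R. S. Blair and B. Peyton. An introduction to chordal graphs and clique trees. In *Graph Theory and Sparse Matrix Computation*, pages 1–29. Springer, 1993.

D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. In *UAI*, pages 87–98, 1995.

D. Choo, K. Shiragur, and A. Bhattacharyya. Verification and search algorithms for causal DAGs. In *NeurIPS*, 2022.

S. Dasgupta. Analysis of a greedy active learning strategy. In *NIPS*, 2004.

R. Engel and D. Schmid. Markov equivalence class sizes of affine preferential attachment graphs. arXiv:2612.04250, 2026.

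K. Greenewald, D. Katz, K. Shanmugam, S. Magliacane, M. Kocaoglu, E. Boix Adserà, and G. Bresler. Sample efficient active learning of causal trees. In *NeurIPS*, 2019.

A. Hauser and P. Bühlmann. Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs. *Journal of Machine Learning Research*, 13:2409–2464, 2012.

A. Hauser and P. Bühlmann. Two optimal strategies for active learning of causal models from interventional data. *International Journal of Approximate Reasoning*, 55(4):926–939, 2014.

Y.-B. He and Z. Geng. Active learning of causal networks with intervention experiments and optimal designs. *Journal of Machine Learning Research*, 9:2523–2547, 2008.

Y. He, J. Jia, and B. Yu. Counting and exploring sizes of Markov equivalence classes of directed acyclic graphs. *Journal of Machine Learning Research*, 16:2589–2609, 2015.

T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. In *COLT*, 1995.

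J. Kahn and M. Saks. Balancing poset extensions. *Order*, 1:113–126, 1984.

S. R. Kosaraju, T. M. Przytycka, and R. Borgstrom. On an optimal split tree problem. In *WADS*, 1999.

V. Porwal, P. Srivastava, and G. Sinha. Almost optimal universal lower bound for learning causal DAGs with atomic interventions. In *AISTATS*, 2022.

C. Squires, S. Magliacane, K. Greenewald, D. Katz, M. Kocaoglu, and K. Shanmugam. Active structure learning of causal DAGs via directed clique trees. In *NeurIPS*, 2020.

M. Wienöbst, M. Bannach, and M. Liśkiewicz. Polynomial-time algorithms for counting and sampling Markov equivalent DAGs with applications. *Journal of Machine Learning Research*, 24, 2023. arXiv:2205.02654.
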